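# Sharp Dimension Bounds for the Non-Converging Set in Vector-Field Guided Path Following on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Lin, Anderson and Cao proved that every sphere enclosing an asymptotically stable closed path in $\mathbb R^n$, $n\ge3$, contains a point whose trajectory does not converge to the path. We determine how small the set of non-converging points can be. Let the configuration space be a connected oriented manifold of dimension $n\ge3$. Unless it is homeomorphic to a sphere, every ball enclosing the path contains a continuum of non-converging points that reaches the boundary of the ball. This continuum has dimension at least $n-2$, and at least $2$ for a knot in dimension three. In $\mathbb R^n$ these values are attained for every path, by a field with exactly one non-converging point on a given enclosing sphere. For an arbitrary compact attractor, the least Hausdorff dimension of the non-converging set is $n-q$, where $q$ is a connectivity number of the exterior of the attractor. We prove this formula when $q\le n-2$, and for all $q$ when the manifold is compact and $n\ne4$. For closed paths defined by smooth surface functions, in $\mathbb R^n$ or on a compact manifold, we find the minimum in every dimension $n\ge3$ and attain it with a guiding vector field.

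## I. Introduction

A guiding vector field steers a system onto a prescribed curve and then along it. If the curve is closed, it becomes an attracting periodic orbit, and topology restricts its domain of attraction. Yao, Lin, Anderson and Cao [1] studied these restrictions on Riemannian manifolds. Using [2], they showed that the domain of attraction has the homotopy type of a circle. Their main theorem [1, Theorem 4] says that in $\mathbb R^n$, $n\ge3$, at least one non-converging trajectory starts on the boundary of each ball enclosing the path. They also made two conjectures about environments with obstacles.

Related work has described the domain of attraction in more detail, continuing the work of Wilson [3]–[5]. Less is known about its complement. Baryshnikov [6] gave topological lower bounds for the sets that must be cut out before feedback stabilization is possible. Sánchez-Gabites [7] showed that an invariant knot can force additional invariant structure. Recently, Anikushin [8, Theorem 3.5] proved, for semiflows on metric spaces, that a compact set containing a stable periodic orbit contains a non-converging point if its first Čech cohomology vanishes.

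These results do not tell a designer what the best achievable outcome is. *Given the configuration space and the path, how small can the non-converging set be, and can a guiding vector field attain the minimum?*

### A. Contributions

Throughout, the manifold is connected and oriented, and has dimension $n\ge3$.

The first contribution strengthens [1, Theorem 4]. We replace $\mathbb R^n$ by any manifold not homeomorphic to a sphere. We also replace the single point by a continuum in the ball that meets the boundary and has dimension at least $n-2$, or at least $2$ for a knot (Theorem 1). In $\mathbb R^n$, neither the dimension nor the number of boundary points can be increased, for any path (Theorem 3). The same method proves Conjecture 1 of [1] when the sphere avoids the obstacles, and Conjecture 2 for compact obstacles in a noncompact manifold (Corollary 1).

The second contribution is the exact value $n-q$ for the least Hausdorff dimension of the non-converging set of any compact attractor. It holds if $q\le n-2$, or if the manifold is compact and $n\ne4$ (Theorem 2). The optimum is reached without changing the field near the attractor.

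The third contribution concerns guiding vector fields with smooth surface functions. In $\mathbb R^n$ and on compact manifolds, the least dimension is $n-2$ or $n-1$, and we say exactly when each occurs (Corollary 3). In $\mathbb R^n$ we also show that all singular points can be removed (Proposition 2). Thus the global dichotomy hypothesis in [1, Theorem 3] is necessary for its conclusion about singular points.

The lower bounds use duality and general position. The upper bounds adapt Stallings' method of engulfing and stretching [9]. Their closest topological precedents concern the complement of a dense open cell in a closed manifold. Doyle and Hocking introduced these residual sets [10], and Summerhill and Pedersen showed that they can be small in highly connected manifolds; see [11]. Here we need smooth fields, arbitrary attractors and control of Hausdorff dimension. For compact manifolds with $q\le n-3$, one could use Wall's handle theorem [12] instead. Our construction also covers $q=n-2$, including dimension four, and noncompact manifolds.

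### B. Paper structure

Section II introduces the fields and the number $q$. Section III treats enclosing balls. Section IV constructs large domains of attraction, and Section V deduces the optimal dimensions. Section VI gives examples.

### C. Preliminaries on topology

We write $\dim$ for covering dimension, $\dim_H$ for Hausdorff dimension and $\mathcal H^a$ for Hausdorff measure. A *domain* is a compact smooth codimension-zero submanifold with nonempty boundary. A pair $(Y,Z)$ is *$k$-connected* if, for all $j\le k$, each map $(D^j,\partial D^j)\to(Y,Z)$ is homotopic relative to $\partial D^j$ to a map into $Z$.

We use standard facts about smooth triangulations [13], and about collapses and regular neighborhoods in piecewise linear (PL) topology [14], [15]. We also use the following results.

**(F1)** If $N$ is closed in an oriented $n$-manifold $U$, then $H_j(U,U\setminus N)\cong\check H_c^{\,n-j}(N)$. This group vanishes if $\dim N<n-j$ [16].

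**(F2)** A compact metric space of finite covering dimension $m$ has a component of dimension $m$, and has positive $\mathcal H^m$ measure [17].

**(F3)** Let $Y$ be a PL $n$-manifold without boundary, and let $O\subset Y$ be open with $(Y,O)$ $k$-connected, where $k\le n-3$. Let $J$ be a closed subpolyhedron of dimension at most $k$ with $J\setminus O$ compact. Then some compactly supported PL homeomorphism $g$ of $Y$ satisfies $J\subset g(O)$ [9].

**(F4)** A compact smooth $h$-cobordism $(Z;Z_0,Z_1)$ with $\dim Z\ge5$ has $Z\setminus Z_1$ diffeomorphic to $Z_0\times[0,\infty)$ [18], [19].

**(F5)** A knot in $S^3$ with abelian group is trivial. A compact oriented $3$-manifold $Y$ with connected boundary and $\pi_1(\partial Y)\to\pi_1(Y)$ onto is a handlebody. These are standard consequences of the loop theorem [20] and the Poincaré conjecture [21].

## II. Guiding vector fields and attractors

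Let $M$ be a connected oriented Riemannian manifold without boundary, of dimension $n\ge3$. We consider
$$\dot\xi=\chi(\xi) \tag{1}$$
with $\chi$ locally Lipschitz. In topological arguments we rescale $\chi$ by a positive function so that its flow $\Psi^t$ is complete.

### A. Guiding vector fields

A *closed path* $P$ is a $C^2$ embedded circle. *Surface functions* for $P$ are $C^2$ functions $\phi_1,\dots,\phi_{n-1}$ whose common zero set is $P$ and whose gradients are independent along $P$. For gains $k_i>0$, the guiding vector field of [1] is
$$\chi=\bot_\phi-\tfrac12\operatorname{grad}V,\qquad V=\sum_i k_i\phi_i^2, \tag{2}$$
where $\bot_\phi$ is the cross product of the gradients of the $\phi_i$. One has $\dot V=-\frac12\|\operatorname{grad}V\|^2$. The singular points (zeros) of $\chi$ are exactly the critical points of $V$ outside $P$.

The standing assumptions of [1] are that no singular points lie near $P$, and that $V$ is bounded away from zero outside each neighborhood of $P$. All guiding vector fields constructed below satisfy them.

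Suppose that the $\phi_i$ are smooth, and that $W$ is smooth, equal to $V$ near $P$ and positive off $P$. Then
$$\phi_i'=\sqrt{W/V}\,\phi_i \tag{3}$$
are smooth surface functions for $P$, with $\sum_i k_i\phi_i'^2=W$.

### B. The non-converging set and the connectivity number

An *attractor* is a nonempty compact invariant set $L\ne M$ that is asymptotically stable. Its domain of attraction $A$ is open, and $N=M\setminus A$ is its *non-converging set*.

A *trapping region* is a compact sublevel set $T=\{V\le c\}$, $c>0$, of a smooth function $V\ge0$ defined near $L$, where $V^{-1}(0)=L$ and $dV(\chi)<0$ off $L$. Arbitrarily small trapping regions exist [22]. For a guiding vector field with smooth surface functions, we always use the function $V$ in (2), restricted to a small neighborhood of $P$.

**Definition 1.** For a domain $T$ with exterior $X=M\setminus\operatorname{int}T$, let $q(T)\in\{1,2,\dots,\infty\}$ be the least $j$ for which $(X,\partial X)$ is not $j$-connected. The *connectivity number* of an attractor is $q=q(T)$, where $T$ is a trapping region.

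**Lemma 1 (Invariance).** *The number $q$ equals the least $j$ for which $(M\setminus L,A\setminus L)$ is not $j$-connected, and it depends only on $M$ and $L$. If $L=P$ is a closed path and $O$ is a thin tubular neighborhood, then $O\hookrightarrow A$ and $O\setminus P\hookrightarrow A\setminus P$ are homotopy equivalences.*

*Proof.* Each trajectory in $A\setminus L$ crosses $\partial T$ exactly once, transversally. Moving along trajectories shows that the inclusions
$$T\hookrightarrow A,\qquad \partial T\hookrightarrow T\setminus L\hookrightarrow A\setminus L,\qquad X\hookrightarrow M\setminus L$$
are homotopy equivalences. This gives the first assertion.

For nested spaces $Y_1\subset Y_2\subset Y_3\subset Y_4$, if $Y_1\hookrightarrow Y_3$ and $Y_2\hookrightarrow Y_4$ are homotopy equivalences, then so are all the inclusions. Apply this to interlaced trapping regions of two fields, with $L$ removed, to see that they give the same $q$. For the last assertion, apply it to $O'\subset T\subset O\subset A$, with and without $P$, where $O'$ is a thinner tube. ∎

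**Definition 2.** A *redesign* of $\chi$ is a field that agrees with $\chi$ near $L$ and is smooth if $\chi$ is. If $\chi$ is a guiding vector field with smooth surface functions, we also require it to be the guiding vector field of functions (3), with the same gains and metric.

## III. Non-converging continua in an enclosing ball

### A. Existence and dimension

**Lemma 2 (No isolated compact pieces).** *Let $A\subset M$ be open with $H_{n-1}(A)=0$, and let $N=M\setminus A$. If $N_1\subset N$ is nonempty, compact and relatively open, then $M$ is compact and $N_1=N$.*

*Proof.* Choose a compact smooth $n$-dimensional neighborhood $D$ of $N_1$ that misses the closed set $N\setminus N_1$. The boundary of a fundamental chain of $D$ lies in $A$, so it bounds a chain in $A$. Subtracting that chain gives an $n$-cycle in $M$. Its local degree is $1$ on $N_1$, and $0$ on $N\setminus N_1$ and outside a compact set. The local degree of a cycle is constant on a connected oriented manifold, and the claim follows. ∎

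Let $P$ lie in the interior of a smoothly embedded closed $n$-ball $B$. Put
$$d=\begin{cases}2&\text{if $n=3$ and $P$ is knotted in $B$},\\ n-2&\text{otherwise.}\end{cases} \tag{4}$$

**Theorem 1 (Non-converging continuum).** *Suppose that $M$ is not homeomorphic to $S^n$, and that the closed path $P\subset\operatorname{int}B$ is an attractor of (1). Then every component of $N\cap B$ meets $\partial B$, and at least one component has covering dimension at least $d$.*

*Proof.* Write $U=\operatorname{int}B$.

**Step 1 (the bound $n-2$).** By Lemma 1, the class of $P$ is nonzero in $H_1(A)$, and hence in $H_1(U\setminus N)$. It vanishes in $H_1(U)$. Therefore $H_2(U,U\setminus N)\ne0$, and (F1) gives $\dim(N\cap U)\ge n-2$.

**Step 2 (knots).** Let $n=3$, and suppose that $\dim(N\cap U)\le1$. By (F1) with $j=0,1$, the set $U'\setminus N$ is nonempty and connected for every nonempty connected open $U'\subset U$.

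Take a loop in $U\setminus P$ based at a point of $A$. Divide it into arcs lying in small balls in $U\setminus P$. Move the division points off $N$, and rejoin them inside those balls while avoiding $N$. The new loop is homotopic to the old one and lies in $A\setminus P$.

By Lemma 1, $\pi_1(A\setminus P)\cong\mathbb Z^2$. So the homomorphism $\pi_1(U\setminus P)\to\pi_1(M\setminus P)$ has abelian image. It is injective by van Kampen's theorem, since $\partial B$ is simply connected. Hence $P$ is unknotted by (F5).

Thus $\dim(N\cap B)\ge d$ in all cases. By (F2), some component of $N\cap B$ has dimension at least $d$.

**Step 3 (reaching the boundary).** Suppose that a component of $N\cap B$ misses $\partial B$. Components and quasi-components agree in a compact Hausdorff space. The component therefore lies in a closed and open subset $N_1$ of $N\cap B$ that misses $\partial B$. This set is compact and relatively open in $N$. Since $H_{n-1}(A)=H_{n-1}(S^1)=0$, Lemma 2 shows that $M$ is compact and $N\subset U$.

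Now $E=M\setminus U$ is a compact subset of $A$, so $\Psi^t(E)\subset U\cong\mathbb R^n$ for large $t$. The boundary of $\Psi^t(E)$ is a bicollared sphere. By the generalized Schoenflies theorem [23], $\Psi^t(E)$ is a topological ball, and hence so is $E$. Then $M=B\cup E$ is a union of two balls along their boundaries. It is homeomorphic to $S^n$, a contradiction. ∎

### B. Obstacles and slow convergence

**Corollary 1 (Obstacles).** *Let $M$ be noncompact and $H\subset M$ closed. Suppose that a field on $M\setminus H$ has a point or a closed path as an attractor. If a compact set $\Omega\subset M$ meets $H$ but $\partial\Omega$ does not, then some trajectory starting on $\partial\Omega$ fails to converge to the attractor.*

*Proof.* The domain of attraction $A$ is open in $M$. It has the homotopy type of a point or a circle [2], so $H_{n-1}(A)=0$. If $\partial\Omega\subset A$, then $\Omega\setminus A$ is nonempty, compact and relatively open in $M\setminus A$. This contradicts Lemma 2. ∎

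Taking $\Omega$ to be a ball proves Conjecture 1 of [1] whenever the field is defined on all of $\partial\Omega$. Example 1 shows that the conjecture is false without this proviso. Taking $\Omega$ to be a neighborhood of a nonempty compact $H$ proves Conjecture 2 for such obstacles in any noncompact $M$, for instance $SE(3)$. For a point in Euclidean space, this last conclusion is classical [24].

The dimension bound also affects trajectories that do converge.

**Corollary 2 (Slow convergence).** *In Theorem 1, let $M=\mathbb R^n$, and suppose that $\langle\chi(x)-\chi(y),x-y\rangle\le\kappa|x-y|^2$ for all $x,y$, with $\kappa>0$. Let $\delta=\operatorname{dist}(P,N)$. There is $c>0$ such that, for all $t\ge0$, the points of $B$ whose trajectories stay at distance at least $\delta/2$ from $P$ during $[0,t]$ have volume at least $c\,e^{-(n-d)\kappa t}$.*

*Proof.* Take a ball $B'\subset\operatorname{int}B$ enclosing $P$. By Theorem 1 and (F2), $N\cap B'$ has positive $\mathcal H^d$ measure, and hence positive $d$-dimensional Hausdorff content. A maximal $\epsilon$-separated subset therefore has at least $c_1\epsilon^{-d}$ points. So the $\epsilon$-neighborhood of $N\cap B'$ has volume at least $c_2\epsilon^{n-d}$.

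Put $\epsilon=\epsilon_0e^{-\kappa t}$, with $0<\epsilon_0<\min\{\delta/2,\operatorname{dist}(B',\partial B)\}$. The set $N$ is forward invariant. By Gronwall's inequality, trajectories from this neighborhood stay within $\epsilon_0$ of $N$ during $[0,t]$. ∎

## IV. Construction of large domains of attraction

An open set $U\supset T$ is a *collar extension* of a domain $T$ if $U\setminus\operatorname{int}T$ is diffeomorphic to $\partial T\times[0,\infty)$, with $\partial T$ corresponding to $\partial T\times\{0\}$.

### A. From collars to vector fields

**Lemma 3 (Realization).** *Every collar extension $U$ of a trapping region $T$ is the domain of attraction of a redesign that agrees with $\chi$ on $T$ and vanishes outside $U$.*

*Proof.* Let $(y,s)$ be collar coordinates, and write $T=\{V\le c\}$. We have $\partial_sV>0$ for $0\le s\le\epsilon$, if $\epsilon$ is small. Choose a smooth cutoff $\beta(s)\in[0,1]$ that equals $1$ near $0$ and is supported in $[0,\epsilon)$. Define $F=V$ on $T$, and
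$$F(y,s)=c+\int_0^s\bigl(\beta\,\partial_sV+1-\beta\bigr)\,ds'$$
on the collar. Then $F:U\to[0,\infty)$ is smooth and proper, equals $V$ near $T$, and has no critical points outside $L$.

Take a smooth locally finite partition of unity $(\beta_j)_{j\ge0}$ on $[0,\infty)$, with compact supports and with $\beta_0=1$ on $[0,c+1]$. The functions $G_j=\int_F^\infty\beta_j$ have compact support in $U$, so they extend smoothly by zero to $M$. Put $a_0=1$. For $j\ge1$, choose $a_j>0$ with $\|a_jG_j\|_{C^j}\le2^{-j}$. Set
$$b=\sum_j a_j\int_0^\infty\beta_j,\qquad W=b-\sum_j a_jG_j .$$
The function $W$ is smooth on $M$ and equals its maximum $b$ outside $U$. On $U$ it equals $\int_0^F\sum_j a_j\beta_j$. Consequently $W=V$ near $T$, $dW\ne0$ on $U\setminus L$, and $\{W\le a\}$ is a compact subset of $U$ for every $a<b$.

For a guiding vector field with smooth surface functions, use (3) with this $W$. Otherwise take $\rho\chi-(1-\rho)\operatorname{grad}W$, where $\rho$ is a smooth cutoff that equals $1$ on $T$ and is supported in a neighborhood of $T$ on which $W=V$. In both cases $\dot W<0$ on $U\setminus L$, and the field vanishes outside $U$. Its domain of attraction is therefore $U$. ∎

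### B. Collar extensions with small complement

The next lemma is a form of Hirsch's theory of smooth regular neighborhoods [25]. It converts PL constructions into smooth ones.

**Lemma 4 (Smoothing a collapse).** *Give $M$ a smooth triangulation. Suppose that a compact subpolyhedron $D$ collapses to $D_0$, and let $O$ be an open neighborhood of $D_0$. Then some diffeomorphism $h$ of $M$ fixes $D_0$ pointwise and satisfies $D\subset h(O)$.*

*Proof.* After subdivision the collapse is simplicial. By induction, it suffices to treat $D=D_0\cup\sigma$, where $\sigma=v*\tau$ is a simplex and $\sigma\cap D_0=v*\partial\tau$.

On $\sigma$, let $\mu$ be the least of the barycentric coordinates at the vertices of $\tau$. Then $\sigma\cap D_0=\{\mu=0\}$, and $\{\mu\le\epsilon\}\subset O$ for some $\epsilon>0$. The constant field $w=\sum_u(v-u)$, summed over the vertices $u$ of $\tau$, decreases each of these coordinates at unit rate.

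Since $\sigma$ is smoothly embedded, $w$ extends to a smooth compactly supported field on $M$. Multiply it by a nonnegative cutoff that is $0$ near $D_0$ and $1$ on $\{\mu\ge\epsilon\}$. Forward trajectories starting in $\sigma$ remain in $\sigma$. The time-one map $g$ fixes $D_0$ and sends $\sigma$ into $\{\mu\le\epsilon\}$. Take $h=g^{-1}$. ∎

**Lemma 5 (One enlargement).** *Let $T$ be a domain, let $0\le k\le n-3$ with $k<q(T)$, and put $m=n-k-1$. For every compact $Q\subset M$ and $\epsilon>0$, there is a domain $T^+$ such that*

1. *$T^+$ is the union of $T$ and a smooth closed outer collar;*
2. *$Q\setminus T^+$ is covered by finitely many balls whose radii satisfy $\sum_i r_i^{m+\epsilon}<\epsilon$.*

*Proof.* Triangulate $M$ smoothly with $T$ as a subcomplex. Let $K$ be a finite subcomplex containing $Q\cup T$, and let $J$ be the union of $T$ and the $k$-skeleton of $K$.

**Step 1 (engulf the skeleton).** Let $R$ be the union of $T$ and a closed PL outer collar. The pair $(M\setminus T,\operatorname{int}R\setminus T)$ is $k$-connected. Apply (F3) to $J\setminus T$ in each of the finitely many components of $M\setminus T$. This gives a PL homeomorphism $g_1$ of $M$ that fixes $T$ and satisfies $J\subset g_1(\operatorname{int}R)$.

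**Step 2 (stretch towards the dual skeleton).** Define $\lambda:M\to[0,1]$ to be affine on the simplices of the barycentric subdivision, with value $0$ at vertices in $J$ and value $1$ at all other vertices. Then $\lambda^{-1}(0)=J$, and $\lambda^{-1}[0,s]$ is a regular neighborhood of $J$ for $0<s<1$.

Each simplex of $Z=K\cap\lambda^{-1}(1)$ is spanned by the barycenters of a chain of simplices of dimensions greater than $k$. Hence $Z$ is a finite union of smoothly embedded simplices of dimension at most $m$. Cover it by finitely many open balls with $\sum_i r_i^{m+\epsilon}<\epsilon$. For small $s>0$, compactness shows that these balls cover $K\cap\lambda^{-1}[1-s,1]$, and that $\lambda^{-1}[0,s]\subset g_1(R)$.

By uniqueness of regular neighborhoods, some PL homeomorphism $g_2$ of $M$ fixes $J$ and maps $\lambda^{-1}[0,s]$ onto $\lambda^{-1}[0,1-s]$. Put $D=g_2g_1(R)$. Then the balls cover $K\setminus D$. Moreover $D$ collapses to $T$, because $R$ does and $g_2g_1$ fixes $T$.

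**Step 3 (smooth).** Let $T'$ be the union of $T$ and a smooth closed outer collar. Lemma 4 gives a diffeomorphism $h$ that fixes $T$ and satisfies $D\subset h(\operatorname{int}T')$. Take $T^+=h(T')$. ∎

**Proposition 1 (Small complements).** *Let $T\subset M$ be a domain and $q=q(T)$.*

*(a) Some collar extension $U$ of $T$ satisfies $\dim_H(M\setminus U)\le\max\{n-q,2\}$.*

*(b) If $M$ is compact and $n\ne4$, then $q\le n$, and some collar extension satisfies $\dim_H(M\setminus U)\le n-q$.*

*Proof.* (a) Put $k=\min\{q-1,n-3\}$, so that $m=n-k-1=\max\{n-q,2\}$. Exhaust $M$ by compact sets $Q_1\subset Q_2\subset\cdots$. Adding a collar does not change $q$. Starting from $T_0=T$, we can therefore apply Lemma 5 to $T_{i-1}$, $Q_i$ and $\epsilon=1/i$ to obtain $T_i$.

Let $U=\bigcup_iT_i$. By uniqueness of collars [26], the successive product structures can be adjusted to fit together smoothly. Thus $U$ is a collar extension of $T$.

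Fix $a>m$ and $j$. For all large $i$, the set $Q_j\setminus U\subset Q_i\setminus T_i$ is covered by balls of radii less than $1$ with $\sum r^a\le\sum r^{m+1/i}<1/i$. Hence $\mathcal H^a(Q_j\setminus U)=0$, which proves (a).

(b) Since $H_n(X,\partial X)\ne0$, we have $q\le n$. By (a), we may assume that $q\ge n-1$. Let $Y$ be a component of $X$, so that $(Y,\partial Y)$ is $(n-2)$-connected. We find a finite graph $\Gamma\subset\operatorname{int}Y$ with
$$Y\setminus\Gamma\cong\partial Y\times[0,\infty). \tag{5}$$

If $n=3$, then $Y$ is a handlebody by (F5), and we take a core graph.

Let $n\ge5$ and $\pi=\pi_1(Y)$. Poincaré–Lefschetz duality gives $H^j(Y;\mathcal G)=0$ for all $j\ge2$ and all local systems $\mathcal G$. The group $H^2(\pi;\mathcal G)$ injects into $H^2(Y;\mathcal G)$. So $\pi$ is finitely generated and has cohomological dimension at most one. By Stallings' theorem [27], it is free.

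Embed a bouquet of circles $\Gamma$ in $\operatorname{int}Y$, with smooth edges, so that it induces an isomorphism of fundamental groups. Restriction from $Y$ to $\Gamma$ is an isomorphism on cohomology in degrees $0$ and $1$, and both spaces have no higher cohomology. Hence $H^*(Y,\Gamma;\mathcal G)=0$ for all $\mathcal G$.

Let $G$ be a smooth handlebody neighborhood with core $\Gamma$, and put $Z=Y\setminus\operatorname{int}G$. General position and the connectivity of $(Y,\partial Y)$ show that $\partial Y$, $\partial G$ and $Z$ all have fundamental group $\pi$ under inclusion. Excision gives $H^*(Z,\partial G;\mathcal G)=0$, and duality gives $H_*(Z,\partial Y;\mathcal G)=0$. Taking $\mathcal G=\mathbb Z[\pi]$ shows that $\partial Y\hookrightarrow Z$ is a homotopy equivalence. By duality again, so is $\partial G\hookrightarrow Z$.

Thus $Z$ is an $h$-cobordism. The manifold $Y\setminus\Gamma$ is $Z$ with an open collar attached along $\partial G$, so it is diffeomorphic to $Z\setminus\partial G$. Now (F4) gives (5).

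If $q=n$, then $H^1(Y)\cong H_{n-1}(Y,\partial Y)=0$. In either dimension range, $\Gamma$ can then be taken to be a point. Let $U$ be the complement in $M$ of the graphs, one for each component $Y$. ∎

### C. Deleting a ray

We also need the following standard fact.

**Lemma 6.** *Let $\ell\cong[0,\infty)$ be a smooth properly embedded ray in an $n$-manifold $Y$, disjoint from a closed set $T$. There is a diffeomorphism $Y\setminus\ell\to Y$ that is the identity near $T$.*

*Proof.* Choose a closed tubular neighborhood $D^{n-1}\times[-1,\infty)$ of $\ell=\{0\}\times[0,\infty)$ that misses $T$. On it, take a smooth function $\rho(u,t)\in[0,1]$ that vanishes exactly on $\ell$ and equals $1$ when $|u|\ge1/2$ or $t\le-1/2$. Use the map
$$(u,t)\mapsto\Bigl(u,\,-1+\int_{-1}^t\frac{ds}{\rho(u,s)}\Bigr),$$
extended by the identity. It is a local diffeomorphism. It maps each vertical line, with $\ell$ removed, onto the whole line. For $u=0$, this is because $\rho(0,s)=O(|s|)$ as $s\to0$. ∎

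## V. The least dimension of the non-converging set

### A. General attractors

**Theorem 2 (Optimal dimension).** *Let $L\subset M$ be an attractor of (1), with connectivity number $q$.*

*(a) If $q\le n$, then $\mathcal H^{n-q}(N)>0$.*

*(b) Some redesign has $\dim_HN\le\max\{n-q,2\}$.*

*(c) Suppose that $q\le n-2$, or that $M$ is compact and $n\ne4$. Then the minimum of $\dim_HN$ over all fields having $L$ as an attractor is exactly $n-q$, and a redesign of $\chi$ attains it.*

*Proof.* **Step 1 (lower bound).** Suppose that $\mathcal H^{n-q}(N)=0$. Take any map
$$f:(D^q,\partial D^q)\to(M\setminus L,A\setminus L).$$
Both target sets are open, so we may assume that $f$ is smooth. Choose compactly supported smooth fields $Y_1,\dots,Y_p$ that span the tangent spaces of $M$ along $f(D^q)$. For $s\in\mathbb R^p$, let $\Theta_s$ be the composition of their flows for times $s_1,\dots,s_p$.

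For $s$ in a small ball $S$ about $0$, each $\Theta_s\circ f$ is a map of the same pairs, and $\Phi(x,s)=\Theta_s(f(x))$ is a submersion. Locally, $\Phi^{-1}(N)$ is therefore diffeomorphic to a subset of $N\times\mathbb R^{q+p-n}$.

This product has zero $\mathcal H^p$ measure. Indeed, the product of a set of small diameter $r$ with a unit cube is covered by $O(r^{-(q+p-n)})$ sets of diameter $O(r)$. The projection of $\Phi^{-1}(N)$ to $S$ is consequently a null set.

For almost every $s$, the map $\Theta_s\circ f$ thus has image in $A\setminus L$. It is homotopic to $f$ through maps of pairs, so $f$ can be compressed into $A\setminus L$ relative to $\partial D^q$. Hence $(M\setminus L,A\setminus L)$ is $q$-connected. This contradicts Lemma 1 and proves (a).

**Step 2 (attainment).** Apply Proposition 1 to a trapping region, and realize the resulting collar extension by Lemma 3. This proves (b) and the upper bound in (c). By Lemma 1, all fields having $L$ as an attractor have the same $q$. So (a) gives the matching lower bound. ∎

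### B. Closed paths

**Lemma 7.** *Let $M$ be compact or $\mathbb R^n$, and let the attractor $P$ be a null-homologous closed path. Then $q=2$ if $M$ is simply connected and either $n\ge4$ or $P$ is unknotted. Otherwise $q=1$.*

Here "unknotted" makes sense because a simply connected compact $3$-manifold is $S^3$.

*Proof.* By Lemma 1, we may use the pair $(M\setminus P,O\setminus P)$, where $O$ is a thin tube. If $q\ge2$, both maps
$$\pi_1(O\setminus P)\to\pi_1(M\setminus P)\to\pi_1(M)$$
are onto. Then $P$ generates $\pi_1(M)$. Since $P$ is null-homologous, this cyclic group is trivial. For $n=3$, the knot group is also abelian, so $P$ is unknotted.

Conversely, under the stated conditions the first map is $\mathbb Z\to0$ for $n\ge4$, and a surjection $\mathbb Z^2\to\mathbb Z$ for $n=3$. It is onto but not injective, so $q=2$. ∎

**Theorem 3 (Sharpness of Theorem 1).** *Let the closed path $P\subset\mathbb R^n$ be an attractor of (1), contained in the interior of a closed Euclidean ball $B$. Some redesign has $\dim_HN=d$, with $d$ as in (4), and has $N\setminus\operatorname{int}B$ equal to a single radial half-line. In particular, exactly one point of $\partial B$ fails to converge.*

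*Proof.* Take a trapping region $T\subset\operatorname{int}B$, and regard it as a domain in $S^n=\mathbb R^n\cup\{\infty\}$. By Lemma 7, $n-q(T)=d$ in $S^n$. Proposition 1 gives a collar extension $U_0\subset S^n$ whose nonempty compact complement $N_0$ has $\dim_HN_0\le d$.

Choose $y\in U_0$ very close to $N_0$, and let $x$ be a point of $N_0$ nearest to $y$. The closed round ball $E$ whose diameter joins $y$ to $x$ misses $T$ and meets $N_0$ only at $x$.

The manifold $S^n\setminus T$ is connected, because $S^n\setminus P$ is. By the disc theorem [26, Chapter 8], some diffeomorphism $f$ of $S^n$ fixes $T$ and maps $E$ onto $S^n\setminus\operatorname{int}B$. Then $f(N_0)\subset\operatorname{int}B\cup\{f(x)\}$, with $f(x)\in\partial B$.

Let $\ell$ be the radial arc from $\infty$ to $f(x)$, including $\infty$ and excluding $f(x)$. It is a properly embedded ray in $f(U_0)$. By Lemma 6, $U=f(U_0)\setminus\ell$ is a collar extension of $T$, and it lies in $\mathbb R^n$.

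Realize $U$ by Lemma 3. The non-converging set is the union of $f(N_0)$ and a radial half-line, so its Hausdorff dimension is at most $d$. Theorem 1 and (F2) give equality. ∎

**Remark 1.** Theorem 1 fails on the standard sphere. In the proof above, choose $E$ inside $U_0\setminus T$ instead. Realizing $f(U_0)$ on $S^n$ gives a field for which all of $\partial B$ converges to $P$.

**Corollary 3 (Optimal guiding vector fields).** *Let $M$ be compact or $\mathbb R^n$, and let $P$ be a closed path with smooth surface functions. The minimum of $\dim_HN$ over all fields having $P$ as an attractor is*

- *$n-2$, if $M$ is simply connected and either $n\ge4$ or $P$ is unknotted;*
- *$n-1$, in all other cases.*

*For any gains, the minimum is attained by a guiding vector field. Its surface functions are the given ones multiplied by one smooth positive function that equals $1$ near $P$.*

*Proof.* The path is null-homologous. This is clear in $\mathbb R^n$. If $M$ is compact, the preimage under $(\phi_1,\dots,\phi_{n-1})$ of a generic closed ray from the origin is a compact oriented surface bounded by $P$.

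Lemma 7 now gives $q$, and Theorem 2(a) gives the lower bound. Theorem 2(c) gives attainment except for the unknot in $\mathbb R^3$, which is covered by Theorem 3. ∎

### C. Singular points

In the optimal fields above, every non-converging point is a singular point. The dichotomy of [1], that each trajectory converges to the path or to the singular set, therefore holds globally for them. Under that hypothesis, [1, Theorem 3] shows that singular points exist in $\mathbb R^n$. Without it they can be removed, even though Theorem 1 still applies.

**Proposition 2 (No singular points).** *Every closed path in $\mathbb R^n$, $n\ge3$, with smooth surface functions has a guiding vector field that satisfies the standing assumptions of [1] and vanishes nowhere.*

*Proof.* Let $T$ be a trapping region. Choose a smooth function $W_0$ that is positive off $P$, equals $V$ near $T$, and equals $|x|^2$ outside a compact set. After a small perturbation supported in a compact subset of $\mathbb R^n\setminus T$, it has only finitely many critical points off $P$, all outside $T$.

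Pass a smooth proper ray $\ell\subset\mathbb R^n\setminus T$ through these points. Lemma 6 gives a diffeomorphism $\psi:\mathbb R^n\to\mathbb R^n\setminus\ell$ that is the identity near $T$. The function $W=W_0\circ\psi$ has no critical points off $P$, and it is bounded away from zero outside $T$. Use the surface functions (3). ∎

## VI. Examples

**Example 1 (A round circle).** Write points of $\mathbb R^n$ as $(z,w)\in\mathbb C\times\mathbb R^{n-2}$. The surface functions $|z|^2-1,w_1,\dots,w_{n-2}$, with unit gains, give
$$\dot z=\pm2iz+2(1-|z|^2)z,\qquad \dot w=-w .$$
Here $N=\{z=0\}$ has the optimal dimension $n-2$.

Corollary 2 applies with $\kappa=2$ and $\delta=1$. Since $r=|z|$ satisfies $\dot r=2r(1-r^2)$, a point of $B$ that stays at distance $1/2$ or more from $P$ until a large time $t$ has $|z(0)|=O(e^{-2t})$. These points have volume $O(e^{-4t})$, so the exponent in Corollary 2 is attained.

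If we remove the obstacle $H=\{z=0\}$, every remaining trajectory converges. This contradicts Conjecture 1 of [1] if the sphere is allowed to meet the obstacle.

**Example 2 (Attitude paths).** Let $P_1$ and $P_2$ be the fibers over the two poles of the map $SO(3)\to S^2$, $R\mapsto Re_3$. Their union is the desired set in the fifth example of [1]. Its exterior is connected and has two boundary components, so $q=1$. Every field with this attractor therefore has $\mathcal H^2(N)>0$.

The exterior of $P_1$ alone is a solid torus, so $q=2$, and the least dimension is $1$. However, $P_1$ generates $H_1(SO(3))=\mathbb Z/2$. It is not null-homologous, and so it has no surface functions.

**Example 3 (The restrictions in Theorem 2).** Let $L$ be a hyperbolic sink. Its domain of attraction is diffeomorphic to $\mathbb R^n$.

In the Whitehead manifold [28], which is a contractible open $3$-manifold, we have $q=\infty$. If $\mathcal H^2(N)=0$, the perturbation in the proof of Theorem 2(a) would move any smooth circle into $A$ by a diffeomorphism. Every such circle would then lie in a ball, which is false in this manifold. So the constant $2$ in Theorem 2(b) cannot be lowered in general.

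In a smooth homotopy $4$-sphere, we have $q=4$. The set $N$ is connected by Lemma 2, so $\dim_HN=0$ would make it a point. Removing the restriction $n\ne4$ from Theorem 2(c) would thus show that every punctured homotopy $4$-sphere is diffeomorphic to $\mathbb R^4$. We make no claim about that question.

## VII. Conclusions and future work

The non-converging point found in [1] belongs to a much larger structure. On any connected oriented manifold of dimension $n\ge3$ that is not homeomorphic to a sphere, the boundary of a ball enclosing the path meets a non-converging continuum of dimension at least $n-2$, or at least $2$ for a knot. For closed paths with smooth surface functions, in $\mathbb R^n$ or on a compact manifold, we have found the exact least dimension of the non-converging set and attained it with guiding vector fields.

Two questions remain. For general attractors with $q\ge n-1$, on noncompact manifolds or in dimension four, we know that the least dimension is at most $2$ but have not determined it. Also, our optimal fields are smooth but degenerate on the non-converging set. It would be useful to know when the same dimensions can be reached with real-analytic surface functions.
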